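\documentclass[11pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\per}{per}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\opt}{\text{\it opt}}

\title{Information Inequalities for LZ77 on Tables of Fixed Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the cost function behind the table compression algorithms of
Buchsbaum, Fowler, and Giancarlo, in which the compressed size of a set of
columns stands in for their joint entropy. We ask which laws this function
obeys. Cost is the number of LZ77 phrases in row-major order, with an
unbounded window, and the number $n$ of columns is fixed while the number $m$
of rows grows. We show that every homogeneous linear inequality satisfied by
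the costs already holds for all nonnegative, monotone set functions. There
are multiplicative laws, however, and we determine them: up to a factor
$O(\log m)$, the costs of any table are reproduced, for all sets of columns at
once, by a stack of $2^n-1$ periodic tables of $O(m)$ rows whose costs are
given by least common multiples. The attainable vectors of cost exponents form
an explicit finite union of rational polytopes.

One of the laws is that pairwise compressibility implies joint
compressibility. Two columns of constant cost can cost $\Omega(\sqrt m)$
together, but if every pair of columns costs at most $D$, then the whole table
costs $O(D^{n-1}\log m)$, and the exponent $n-1$ is optimal. If only the
single columns and the edges of a graph with independence number $\alpha$ are
known to have constant cost, the worst-case cost is $m^{1-1/\alpha}$, up to a
logarithmic factor.
\end{abstract}

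\section{Introduction}
\label{sec:intro}

\subsection{Compressing Sets of Columns}

A table often compresses better when its columns are split into classes and
each class is passed, row by row, to a standard compressor \cite{bccfm}.
Buchsbaum, Fowler, and Giancarlo \cite{bfg} build a theory of this method on
the idea that the compressed size of a class is a {\em compressive estimate}
of the joint entropy of its columns. Two of their algorithms rely on very few
such estimates. GREEDYT forms classes by compressing only single columns and
adjacent pairs. Their reordering algorithm compresses all pairs and arranges
the columns along a short traveling salesman tour of the resulting graph.
Later work treats the optimization problems that arise; e.g., Ferragina,
Nitto, and Venturini \cite{fnv} give fast approximation algorithms for
partitioning a text.

Inferring the cost of a large class from the costs of small ones presupposes
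laws that relate them. Entropy has such laws, among them sub-additivity and
submodularity. Buchsbaum et al.\ note that compressed size need not be
sub-additive, suggest from their experiments that some weaker structure is
present, and leave its nature open. This leads to the question we answer here
for LZ77 \cite{lz77}: {\em which functions on sets of columns are the
compression costs of some table?} In particular, what do the costs of the
pairs say about the cost of the whole?

\subsection{Laws of Compressive Estimates}

For entropy itself, the corresponding question is notoriously hard. With four
or more variables, the closure of the set of entropy vectors is not polyhedral
\cite{matus}. Kolmogorov complexity satisfies the same linear inequalities as
entropy, up to logarithmic terms \cite{hrsv}. For real compressors, Cilibrasi
and Vit\'anyi \cite{cv} adopt entropy-like laws as axioms. Steudel, Janzing,
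and Sch\"olkopf \cite{sjs} prove an ordered form of submodularity for the
number of Lempel-Ziv phrases when strings are combined by catenation, and
Merhav \cite{merhav} proves an approximate chain rule for LZ78 applied to
blocks, at the price of changing the block length.

Row-major order combines columns by interleaving, which behaves quite
differently from catenation. Bertoni, Choffrut, and Radicioni \cite{bcr} show
that interleaving two strings does not preserve grammar compressibility. Some
compressibility does survive. Ganesh et al.~\cite{gkls} compute Hamming-type
distances among $k$ strings of length $m$ and grammar size $D$ in time
$O(Dm^{1-1/k})$, and counting substrings bounds the LZ77 cost of their
interleaving by the same expression, up to a logarithmic factor. When the
costs of overlapping sets of columns are known, the count can be refined by
Shearer's inequality \cite{cgfs}, as is done for the sizes of relational joins
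\cite{agm}. If all pairs among $n$ columns cost at most $D$, this yields
$O(Dm^{1-2/n}\log m)$. For joins such bounds are essentially tight. We will
see that for compression the power of $m$ can be removed entirely.

\subsection{Method and Results}

Throughout, cost is the number of phrases produced by LZ77 with an unbounded
window, the number $n$ of columns is fixed, and asymptotic notation hides
factors that depend on $n$. Section~\ref{sec:frame} formalizes the question at
two resolutions, additive and multiplicative.

In Section~\ref{sec:add}, we show that nothing of the additive theory of
entropy beyond monotonicity can be recovered. Every nonnegative, monotone,
integer-valued set function is, after scaling, a limit of cost functions of
tables over a fixed alphabet. The costs involved are of order $m/\log m$, so
the failure is not confined to highly compressible tables.

Section~\ref{sec:mult} contains the main result. A {\em clock table} is one in
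which each column is blank except for periodic ticks. We show that every table
can be replaced by a stack of $2^n-1$ clock tables, with $O(m)$ rows in all,
so that the substring complexity of every set of columns changes by at most a
constant factor, and its LZ77 cost by at most a factor $O(\log m)$. This gives
an exact description of the possible growth rates of the costs as powers of
$m$. Unlike the entropy region, the region they form is a finite union of
rational polytopes for every $n$.

The proof samples a window of consecutive rows so that the period of each
column is unaffected by a random shift of the window. In any set of columns,
the column of longest period then accounts for the entropy of the shift, and
the cost of the set bounds the entropy that remains. Each resulting constraint
conditions on at most one variable. A lemma of Abo Khamis et al.~\cite{akns}
therefore lets us replace the entropies by a much simpler function, which we
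realize with products of prime powers.

In Section~\ref{sec:pairs}, we apply the method to pairs. Given arbitrary
bounds on the substring complexities of all pairs, we determine the largest
possible substring complexity of the table to within a constant factor. It
does not depend on $m$. For three columns it is the product of the smallest
and the largest of the three bounds. When constant bounds are known only for
the single columns and the edges of a graph, the answer is
$\Theta(m^{1-1/\alpha})$, where $\alpha$ is the independence number. Thus a
clique of cheap pairs certifies that a class is cheap, while a tour on four or
more columns does not. Finally, we show that the worst-case approximation
ratio of GREEDYT is $m^{1-1/\lceil n/2\rceil}$, up to a factor $O(\log^2 m)$.
Section~\ref{sec:conc} lists open problems.

\section{Costs of Tables: A General Framework}
\label{sec:frame}

Let $T$ be a table with columns $[n]=\{1,\ldots,n\}$ and rows $0,\ldots,m-1$,
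where $m\geq 2$. Sets of columns are always nonempty, and logarithms are
binary. Following Buchsbaum et al.~\cite{bfg}, a {\em batch} $B$ on a set $S$
is an ordering of $S$. Its {\em text} is the string obtained by reading those
columns in row-major order.

LZ77 parses a text from left to right. Each {\em phrase} is the shortest
prefix of the remaining text that has no occurrence starting earlier, or all
of the remaining text if there is no such prefix. The {\em cost} $z(B)$ is the
number of phrases in the text of $B$. All phrases except possibly the last are
distinct. We also use the following observation.
\begin{itemize}
\item[(P)] If a stretch of the text has period $p$, then at most one phrase
starts in it after its first $p$ symbols. In particular, at most two phrases
start in a run of equal symbols.
\end{itemize}
Indeed, such a phrase covers the rest of the stretch, which also occurs $p$
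positions earlier.

A function $h$ on sets of columns is a {\em profile} if there is a sequence of
$n$-column tables, with $m\to\infty$, along which $z(B)=m^{h(S)+o(1)}$ for
every set $S$ and every batch $B$ on $S$.

\begin{problem}
\label{prob:add}
Do the costs of all tables satisfy a homogeneous linear inequality that fails
for some nonnegative, monotone set function?
\end{problem}

\begin{problem}
\label{prob:mult}
Determine all profiles.
\end{problem}

For Problem~\ref{prob:mult} we use a standard proxy for $z$. An {\em
$\ell$-window} of $S$ is the content of $\ell$ consecutive rows in the columns
of $S$. Let $d_\ell(S)$ be the number of distinct $\ell$-windows. The {\em
substring complexity} \cite{knp,rrrs} of $S$ is
\[
  \delta(S)=\max_{1\leq \ell\leq m} d_\ell(S)/\ell .
\]
Clearly $\delta(S)\geq 1$, and $\delta$ is monotone in $S$. We need the known
fact that a string of length $N\geq 2$ with at most $\ell\Delta$ distinct
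substrings of each length $\ell$ parses into $O(\Delta\log N)$ phrases
\cite{knp,rrrs}.

\begin{lemma}
\label{lem:proxy}
For every batch $B$ on $S$, we have
$\delta(S)/|S|\leq z(B)=O(\delta(S)\log m)$.
\end{lemma}
\begin{proof}
Let $s=|S|$. The leftmost occurrence of a substring contains the last symbol
of some phrase, so the text has at most $s\ell\, z(B)$ distinct substrings of
length $s\ell$. Hence $d_\ell(S)\leq s\ell\, z(B)$. Conversely, the substrings
of length $\ell$ that start in a given column all span the same number
$\ell'\leq\ell$ of rows, and each is determined by an $\ell'$-window. The text
thus has at most $s\ell\,\delta(S)$ distinct substrings of length $\ell$.
\end{proof}

The size of the smallest grammar and the number of runs in the Burrows-Wheeler
transform are also within polylogarithmic factors of substring complexity
\cite{kk,knp}, so they have the same profiles as LZ77.

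A {\em stack} of tables is formed by placing them one below another. Suppose
there are $k$ of them, with substring complexities $\delta_1,\ldots,\delta_k$.
Fewer than $\ell$ of the $\ell$-windows cross each boundary, so the stack
satisfies
\begin{equation}
\label{eq:stack}
  \max_j\delta_j(S)\;\leq\;\delta(S)\;\leq\;2k\max_j\delta_j(S).
\end{equation}

Finally, the alphabet does not affect the set of profiles. Replace each entry
by a code word of $b=\lceil\log m\rceil$ bits, written vertically, using a
separate code for each column. An $\ell$-window of the old table is determined
by a $b\ell$-window of the new one. An $\ell$-window of the new table is
determined by one of $b$ offsets and an old window whose length, at most
$\ell$, depends only on that offset and on $\ell$. Each $\delta(S)$ therefore
changes by at most a factor $b$, and every profile is attained by binary
tables.

\section{Additive Laws with LZ77}
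\label{sec:add}

We first realize the monotone functions with values 0 and 1. Components are
distributed among the columns as shares are in the secret sharing scheme of
Ito, Saito, and Nishizeki \cite{isn}.

\begin{lemma}
\label{lem:upset}
There is an integer $Q\geq 2$, depending only on $n$, with the following
property. For every family $\CF$ of sets of columns that is closed under
supersets, there are tables with $Q^K$ rows, $K=1,2,\ldots$, over a fixed
alphabet, in which every batch on $S$ costs $(1+o(1))Q^K/K$ if $S\in\CF$ and
$o(Q^K/K)$ otherwise.
\end{lemma}
\begin{proof}
Assign distinct primes $r_U$ to the sets $U$ of columns, and let $Q$ be their
product. Let $y_U$ be a de Bruijn sequence of order $K$ over $r_U$ letters,
repeated periodically. It has period $r_U^K$, and any $K$ consecutive letters
determine their position modulo $r_U^K$. The entry in row $t$ and column $i$
is a tuple. It consists of $i$ and the letters $y_U[t]$ for all $U$ except
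those with $i\in U$ and $U\notin\CF$. Let $B$ be a batch on $S$, and let
$s=|S|$.

If $S\notin\CF$, no column of $S$ shows $y_S$. The text of $B$ has period
$s(Q/r_S)^K$, so (P) gives $z(B)\leq sQ^K/2^K+1$.

If $S\in\CF$, every $y_U$ is shown by some column of $S$, because
$U\notin\CF$ implies $S\not\subseteq U$. A substring of length $(K+1)s$
contains $K$ complete rows, and its entries name their columns. By the Chinese
remainder theorem, it occurs only once. No phrase is therefore longer than
$(K+1)s$, and $z(B)\geq Q^K/(K+1)$.

For the upper bound, let $j=K-\lceil\sqrt K\rceil$. A substring of length at
most $js$ is determined by its length, its first column, and the letters of
all the $y_U$ in $j+1$ consecutive rows. Hence at most
$js^2Q^{j+1}+1=o(Q^K/K)$ phrases have length at most $js$. At most $Q^K/j$
phrases are longer.
\end{proof}

\begin{theorem}
\label{thm:add}
Let $f$ be a monotone function from sets of columns to nonnegative integers,
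not identically zero. There is a sequence of tables over a fixed alphabet, with
$m\to\infty$, and a constant $c>0$ such that
$z(B)=(f(S)+o(1))\,cm/\log m$ for every set $S$ and every batch $B$ on $S$.
\end{theorem}
\begin{proof}
For $1\leq v\leq f([n])$, apply Lemma~\ref{lem:upset} to
$\CF_v=\{S: f(S)\geq v\}$, and stack the resulting tables, using disjoint
alphabets. In the text of $B$, the first symbol of each part is new and so
ends a phrase. The part is then parsed as it would be alone, except that its
last phrase may absorb the first symbol of the next part. The costs thus add,
up to an error of $f([n])$, and $z(B)=(f(S)+o(1))Q^K/K$. Since
$m=f([n])Q^K$, we can take $c=(\log Q)/f([n])$.
\end{proof}

The answer to Problem~\ref{prob:add} is therefore no. If a homogeneous linear
inequality holds for the costs of all tables, even with an error of
$o(m/\log m)$, it holds for all $f$ as in the theorem. By scaling and
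continuity, it holds for all nonnegative, monotone set functions.

\section{Multiplicative Laws with LZ77}
\label{sec:mult}

The tables of Lemma~\ref{lem:upset} separate cheap sets from expensive ones by
an unbounded factor, in any monotone pattern. The sizes of such gaps are
constrained, however. We first describe the extremal tables and then show that
they account for all others.

\subsection{Clock Tables}

Fix positive integers $P_1,\ldots,P_n$ and $L$, and let
$Q_S=\lcm\{P_i:i\in S\}$. The {\em clock table} with these parameters has
$2Q_{[n]}$ rows. Its entry in row $t$ and column $i$ is $t\bmod P_i$ if that
number is a multiple of $L$, and a blank otherwise. We call a nonblank entry a
{\em tick}. If $L\geq\max_i P_i$, the table is binary, and column $i$ simply
marks the multiples of $P_i$. Define
\[
  \kappa(S)=\frac{Q_S}{\min(L,\;\max_{i\in S}P_i)}
  \qquad\text{and}\qquad
  \kappa^*(S)=\max_{S'\subseteq S}\kappa(S').
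\]

\begin{lemma}
\label{lem:clock}
In a clock table, $\kappa^*(S)\leq\delta(S)\leq 2^{|S|+1}\kappa^*(S)$ for
every $S$.
\end{lemma}
\begin{proof}
Let $\ell=\min(L,\max_{i\in S}P_i)$. Consecutive ticks of a column $i\in S$
are at most $\min(L,P_i)\leq\ell$ rows apart. An $\ell$-window of $S$ thus has
a tick in every column, and it determines its starting row modulo $Q_S$. Since
$\ell\leq Q_S$, all $Q_S$ residues occur, so $\delta(S)\geq\kappa(S)$.
Monotonicity gives the lower bound.

Now let $\ell$ be arbitrary. Consider the $\ell$-windows of $S$ that have
ticks in precisely the columns of some $S'\subseteq S$. Each is determined by
its starting row modulo $Q_{S'}$. Choose $i\in S'$ with $P_i$ maximum. In
$Q_{S'}$ consecutive rows, column $i$ has
$(Q_{S'}/P_i)\lceil P_i/L\rceil\leq 2\kappa(S')$ ticks, so at most
$2\ell\kappa(S')$ starting residues are possible. Sum over the $2^{|S|}-1$
choices of $S'$, and add one for the blank window.
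\end{proof}

It is convenient to specify clock tables on a logarithmic scale. A {\em
scheme} on a set $A$ of columns consists of reals $\lambda\geq0$ and
$a_{ij}\geq 0$ for $i,j\in A$. For $S\subseteq A$, it defines
\begin{equation}
\label{eq:scheme}
  \varphi(S)=\sum_{j\in A}\max_{i\in S}a_{ij}
  \qquad\text{and}\qquad
  g(S)=\varphi(S)-\min\Bigl(\lambda,\;\max_{i\in S}\varphi(\{i\})\Bigr).
\end{equation}
Note that $0\leq g(S)\leq\varphi(A)$. Let $q_j$ denote the $j$'th prime, and
let $\Gamma=q_1\cdots q_n$.

\begin{lemma}
\label{lem:round}
For every scheme on $A$, there is a clock table with at most
$2^{\varphi(A)+1}$ rows such that $|\log\kappa(S)-g(S\cap A)|\leq\log(2\Gamma)$
if $S$ meets $A$, and $\kappa(S)=1$ otherwise.
\end{lemma}
\begin{proof}
Let $L=\lceil 2^\lambda\rceil$. Let $P_i=1$ for $i\notin A$, and
\[
  P_i=\prod_{j\in A}q_j^{\lfloor a_{ij}/\log q_j\rfloor}
  \qquad\text{for } i\in A.
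\]
Columns outside $A$ do not affect $\kappa$. A least common multiple takes the
largest exponent of each prime, so for $S\subseteq A$ we have
$\varphi(S)-\log\Gamma\leq\log Q_S\leq\varphi(S)$. Apply this to $S$ and to
its singletons, and use $\lambda\leq\log L\leq\lambda+1$.
\end{proof}

\subsection{From Tables to Random Variables}

We now extract a scheme from an arbitrary table. Let $\per(u)$ be the least
period of a string $u$. By the theorem of Fine and Wilf \cite{fw}, a string
that has periods $p$ and $q$ and length at least $p+q$ also has period
$\gcd(p,q)$. We use the following standard consequence.

\begin{lemma}
\label{lem:per}
If $u$ is a substring of $v$ and $|u|\geq 2\per(v)$, then $\per(u)=\per(v)$.
\end{lemma}
\begin{proof}
Let $p=\per(u)$ and $q=\per(v)$, so that $p\leq q$. Then $\gcd(p,q)$ is a
period of $u$, and hence $p$ divides $q$. The first $q$ symbols of $u$ thus
form a power of a string of length $p$. Since $v$ is a substring of a
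repetition of those $q$ symbols, it has period $p$.
\end{proof}

The next lemma is the heart of the argument. Behind it is the observation,
going back to Morse and Hedlund \cite{mh}, that a string without a short period
has many distinct shifts. We write $H$ for Shannon entropy and $W_S$ for the
tuple $(W_i)_{i\in S}$, and we let
\[
  c_1=\log\bigl(6(n+1)!\bigr)\qquad\text{and}\qquad c_2=\log(4n+6).
\]

\begin{lemma}
\label{lem:window}
For every table, there are jointly distributed random variables
$W_1,\ldots,W_n$ and a real $\lambda$, $0\leq\lambda\leq\log m$, such that
\begin{align}
  H(W_{[n]}) &\leq \log m, \label{eq:w1}\\
  H(W_{[n]}) &\geq \lambda+\log\delta([n])-c_1, \label{eq:w2}\\
  H(W_S) &\leq \min\Bigl(\lambda,\;\max_{i\in S}H(W_i)\Bigr)
      +\log\delta(S)+c_2 \quad\text{for every } S. \label{eq:w3}
\end{align}
\end{lemma}
\begin{proof}
Let $\Delta=\delta([n])$. If $\Delta<4n+8$, then $\log\Delta\leq c_1$, and
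constant variables with $\lambda=0$ suffice. Otherwise, choose $\ell$ with
$d_\ell([n])=\ell\Delta$, and let $\lambda=\log\ell$. Select one starting row
$t$ for each distinct $\ell$-window of the table. For $0\leq r\leq n+1$, define
the interval of rows
\[
  I_r(t)=[\,t-r\ell,\;t+(r+2)\ell\,).
\]
Discard each $t$ for which $I_{n+1}(t)$ extends outside the table. At most
$(2n+4)\ell$ rows are discarded, so at least $\ell\Delta/2$ remain.

We first stabilize the periods. Call $\min(\per(u),\ell)$ the {\em capped
period} of a string $u$. Fix $t$ and a column. The capped period of the column
on $I_r(t)$ is nondecreasing in $r$. Since $|I_r(t)|\geq2\ell$,
Lemma~\ref{lem:per} shows that it can change only by jumping to $\ell$, so it
changes at most once. There are $n$ columns and $n+1$ steps. Hence for some
$r\in\{0,\ldots,n\}$, every column $i$ has the same capped period, $p_i(t)$, on
$I_r(t)$ and on $I_{r+1}(t)$. Label $t$ with such an $r$ and with an ordering
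of the columns by nonincreasing $p_i(t)$. There are $(n+1)!$ labels, so some
set $Y$ of at least $\ell\Delta/(2(n+1)!)$ rows shares one label. Fix its value
of $r$ and its ordering.

Choose $t\in Y$ and $\theta\in\{0,\ldots,\ell-1\}$ uniformly and
independently. Let $W_i$ be the string in column $i$ on the rows
\[
  [\,t-r\ell-\theta,\;t+(r+3)\ell-\theta\,).
\]
This interval has the fixed length $(2r+3)\ell\leq(2n+3)\ell$. It contains
$I_r(t)$ and is contained in $I_{r+1}(t)$. The capped period of $W_i$ is
therefore $p_i(t)$, whatever the value of $\theta$.

The tuple $W_{[n]}$ takes at most $m$ values, which gives (\ref{eq:w1}). For
fixed $\theta$, it determines the $\ell$-window at $t$, and hence $t$ itself.
Thus $H(W_{[n]})\geq H(W_{[n]}\mid\theta)=\log|Y|$, which gives (\ref{eq:w2}).

To prove (\ref{eq:w3}), fix $S$. The tuple $W_S$ takes at most
$(2n+3)\ell\,\delta(S)$ values, so $H(W_S)\leq\lambda+\log\delta(S)+c_2$. Let
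$i$ be the first column of $S$ in the fixed ordering. It remains to show that
$H(W_S)\leq H(W_i)+\log\delta(S)+c_2$. The random variable $p=p_i(t)$ is a
function of $t$, and it is also a function of $W_i$. The latter implies
\begin{equation}
\label{eq:cond}
  H(W_S)-H(W_i)=H(W_S\mid p)-H(W_i\mid p).
\end{equation}
We bound the two terms on the right.
\begin{enumerate}
\item
Fix a value of $p$. If $p=\ell$, then $W_S$ has at most $(2n+3)p\,\delta(S)$
possible values, as above. If $p<\ell$, then $\per(W_j)\leq p$ for all
$j\in S$. By Lemma~\ref{lem:per}, the first $2p$ symbols of $W_j$ reveal its
least period and thus all of $W_j$. So $W_S$ is determined by a $2p$-window and
has at most $2p\,\delta(S)$ possible values. It follows that
\[
  H(W_S\mid p)\leq \mathbb{E}[\log p]+\log\delta(S)+\log(2n+3).
\]
\item
Fix a value of $t$. If two offsets $\theta<\theta'$ produce the same string
$W_i$, that string has period $\theta'-\theta$, so $\theta'-\theta\geq p$. Each
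string thus arises from at most $\lceil\ell/p\rceil\leq2\ell/p$ offsets and has
probability at most $2/p$. It follows that
\[
  H(W_i\mid p)\geq H(W_i\mid t)\geq\mathbb{E}[\log p]-1.
\]
\end{enumerate}
The terms $\mathbb{E}[\log p]$ cancel in (\ref{eq:cond}), leaving
$\log\delta(S)+c_2$.
\end{proof}

Inequalities (\ref{eq:w1})--(\ref{eq:w3}) survive if we decrease the entropies
of some sets while preserving those of the singletons and of $[n]$. Abo Khamis
et al.~\cite[Lemma 3.10]{akns} show that an entropy function can always be
decreased in this way to a weighted coverage function. The matrix $(a_{ij})$
below is a form of their lemma, and we include the short verification.

\begin{lemma}
\label{lem:extract}
For every table and every set $A$ of columns, there is a scheme on $A$ with
$\lambda\leq\log m$ and $\varphi(A)\leq\log m$ such that
$g(A)\geq\log\delta(A)-c_1$ and $g(S)\leq\log\delta(S)+c_2$ for all
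$S\subseteq A$.
\end{lemma}
\begin{proof}
Since $c_1$ and $c_2$ increase with $n$, we may delete the other columns and
assume $A=[n]$. Take $\lambda$ and the $W_i$ from Lemma~\ref{lem:window}, and
let $a_{ij}$ be the conditional mutual information
$I(W_i;W_j\mid W_1,\ldots,W_{j-1})$. For each $j$,
\[
  \max_{i\in S}a_{ij}\leq I(W_S;W_j\mid W_1,\ldots,W_{j-1}).
\]
Equality holds if $|S|=1$. It also holds if $j\in S$, for then both sides are
$H(W_j\mid W_1,\ldots,W_{j-1})$. By the chain rule, the right sides sum to
$I(W_S;W_{[n]})=H(W_S)$. Hence $\varphi(S)\leq H(W_S)$, with equality for the
singletons and for $[n]$. The claims now follow from
(\ref{eq:w1})--(\ref{eq:w3}) and $g(A)\geq\varphi(A)-\lambda$.
\end{proof}

\subsection{Problem \ref{prob:mult}}

\begin{theorem}
\label{thm:main}
For every table $T$ with $n$ columns and $m$ rows, there is a stack $T'$ of
$2^n-1$ clock tables, each with at most $2m$ rows, such that
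\[
  \delta_T(S)/C_n\;\leq\;\delta_{T'}(S)\;\leq\;C_n\,\delta_T(S)
  \qquad\text{for every set $S$ of columns,}
\]
where $C_n$ depends only on $n$. The LZ77 costs of any batch in $T$ and in $T'$
are within a factor $O(\log m)$ of each other.
\end{theorem}
\begin{proof}
For each $A$, apply Lemma~\ref{lem:round} to the scheme of
Lemma~\ref{lem:extract}. The resulting clock table has at most $2m$ rows. It
satisfies $\kappa(A)=\Omega(\delta_T(A))$ and, since $\delta_T$ is monotone and
at least 1, $\kappa^*(S)=O(\delta_T(S))$ for every $S$. Stack these tables, and
apply Lemma~\ref{lem:clock} and (\ref{eq:stack}). The last claim follows from
Lemma~\ref{lem:proxy}.
\end{proof}

\begin{theorem}
\label{thm:region}
A function $h$ on sets of columns is a profile if and only if it is monotone
and, for every set $A$, there is a scheme on $A$ such that
\[
  \lambda\leq 1,\qquad \varphi(A)\leq1,\qquad g(A)=h(A),\qquad\text{and}\qquad
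  g(S)\leq h(S)\ \text{ for all } S\subseteq A.
\]
For each $n$, the profiles form a finite union of rational polytopes, which can
be computed from $n$.
\end{theorem}
\begin{proof}
Let $h$ be a profile. By Lemma~\ref{lem:proxy}, $\log\delta(S)/\log m\to h(S)$,
so $h$ is monotone. Fix $A$, take the scheme of Lemma~\ref{lem:extract} for
each table in the sequence, and divide its parameters by $\log m$. They then
lie in $[0,1]$, so a subsequence converges. The limit is the required scheme.

Conversely, suppose $h$ is monotone and the schemes exist. For an integer $M$,
multiply their parameters by $\log M$ and apply Lemma~\ref{lem:round}. The
clock table for $A$ has at most $2M$ rows, $\kappa(A)=\Theta(M^{h(A)})$, and
$\kappa^*(S)=O(M^{h(S)})$ for all $S$. Stack these tables together with $M$
blank rows. The stack has $\Theta(M)$ rows, and
$\delta(S)=\Theta(M^{h(S)})$ by Lemma~\ref{lem:clock} and (\ref{eq:stack}). Let
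$M\to\infty$, and apply Lemma~\ref{lem:proxy}.

Finally, fix which term attains each maximum and minimum in (\ref{eq:scheme}),
for every $A$ and $S$. The conditions become a finite system of weak linear
inequalities with integer coefficients, in variables confined to $[0,1]$.
Project each of the finitely many resulting polytopes onto the coordinates
of~$h$.
\end{proof}

In particular, given rational exponents, one can decide by linear programming
whether a proposed law $\prod_B z(B)^{e_B}\leq m^{e+o(1)}$ holds for all
$n$-column tables.

As an example, let $n=2$, and write $h_1,h_2,h_{12}$ for the three values. The
profiles are the nonnegative solutions of
\[
  \max(h_1,h_2)\;\leq\;h_{12}\;\leq\;\min\bigl(1,\;(1+h_1+h_2)/2\bigr).
\]
For necessity, let $\mu$ be the term subtracted in $g(\{1,2\})$. Then
$h_{12}+\mu=\varphi(\{1,2\})$ is at most $1$ and at most $h_1+h_2+2\mu$; add
the two bounds. For sufficiency, take $\lambda=\max(0,h_{12}-h_1-h_2)$,
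$a_{11}=h_1+\lambda$, $a_{22}=h_{12}-h_1$, and $a_{12}=a_{21}=0$. For
$A=\{i\}$, take $\lambda=0$ and $a_{ii}=h_i$.

\section{Pairs of Columns and Compression}
\label{sec:pairs}

We return to algorithms that compress only pairs. In this section $n\geq2$.
Given the variables of Lemma~\ref{lem:window}, renumber the columns so that
$H(W_1)\geq\cdots\geq H(W_n)$. Inequality (\ref{eq:w3}) then gives
\begin{equation}
\label{eq:pair}
  H(W_j\mid W_i)\leq\log\delta(\{i,j\})+c_2\qquad\text{for } i<j.
\end{equation}

\subsection{Bounds from All Pairs}

Given symmetric weights $w(i,j)\geq1$ on the pairs of columns, define
\[
  \tau(w)=\max_{(v_1,\ldots,v_n)}\;\prod_{j=2}^n\;\min_{i<j}\,w(v_i,v_j),
\]
where the maximum is over all orderings of the columns. That is, the columns
arrive one at a time, each is attached to its nearest predecessor, and the
order of arrival is the worst possible. In the analogous spanning tree bound
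for entropy \cite{cl}, one may choose the best order.

\begin{theorem}
\label{thm:pairs}
\begin{itemize}
\item[(1)] If $\delta(\{i,j\})\leq w(i,j)$ for all pairs, then
$\delta([n])\leq 6(n+1)!\,(4n+6)^{n-1}\,\tau(w)$. If every pair has LZ77 cost
at most $w(i,j)$ in some order, then every batch on $[n]$ costs
$O(\tau(w)\log m)$.
\item[(2)] For every $w$, there is a binary table in which every pair has
substring complexity and LZ77 cost $O(w(i,j))$, while $[n]$ has substring
complexity and LZ77 cost $\Omega(\tau(w))$. This holds for all orderings of
the batches.
\end{itemize}
\end{theorem}
\begin{proof}
For (1), number the columns as in (\ref{eq:pair}). By (\ref{eq:w2}) and the
chain rule,
\[
  \log\delta([n])-c_1\;\leq\;H(W_{[n]})-\lambda
  \;\leq\;\bigl(H(W_1,W_2)-\lambda\bigr)+\sum_{j=3}^n\min_{i<j}H(W_j\mid W_i).
\]
The first term is at most $\log w(1,2)+c_2$ by (\ref{eq:w3}), and
(\ref{eq:pair}) bounds the others. The total is at most
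$\log\tau(w)+(n-1)c_2$. The claim about LZ77 follows from
Lemma~\ref{lem:proxy}.

For (2), number the columns in an order that attains $\tau(w)$. Let $x_1=1$.
For $j\geq2$, let $x_j$ be the largest power of the odd prime $q_j$ that does
not exceed $\min_{i<j}w(i,j)$. Let $M$ be a power of 2 no smaller than any
$x_j$. Take the clock table with $P_j=x_jM^{n-j}$ and $L=P_1$. The periods are
nonincreasing, so the table is binary. For $i<j$ we have
$Q_{\{i,j\}}=x_jP_i$, and thus
\[
  \kappa(\{i\})=1,\qquad \kappa(\{i,j\})=x_j\leq w(i,j),\qquad
  \kappa([n])=x_2\cdots x_n\geq\tau(w)/\Gamma .
\]
Lemmas~\ref{lem:clock} and \ref{lem:proxy} give all the claims except the one
on the LZ77 cost of a pair $i<j$. Its text repeats after $x_j$ ticks of column
$i$. Between two such ticks it has period $2P_j$, with at most three runs in a
period. By (P), $O(1)$ phrases start in each of these $x_j$ stretches, and at
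most one starts after them.
\end{proof}

With all weights equal to $D$, we have $\tau(w)=D^{n-1}$. For three columns,
$\tau(w)$ is the product of the smallest and the largest weight. Since the
bound on $\delta([n])$ does not involve $m$, it also applies, through
prefixes, to infinite words: if the letter-by-letter product of every two of
$n$ infinite words has $O(\ell)$ factors of length $\ell$, then so does the
product of all $n$.

\subsection{Bounds from Some Pairs}

The next theorem shows that no pair can be left out of
Theorem~\ref{thm:pairs}, and it measures the loss when some are.

\begin{theorem}
\label{thm:graph}
Let $G$ be a graph on $[n]$ with independence number $\alpha$.
\begin{itemize}
\item[(1)] If every single column and every edge of $G$ has substring
complexity at most $D$, then $\delta([n])=O(D^{n/\alpha}\,m^{1-1/\alpha})$.
\item[(2)] There are binary tables, with $m$ arbitrarily large, in which every
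batch on a clique of $G$ has LZ77 cost at most 7, while
$\delta([n])=\Omega(m^{1-1/\alpha})$.
\end{itemize}
\end{theorem}
\begin{proof}
For (1), number the columns as in (\ref{eq:pair}), and expand $H(W_{[n]})$ by
the chain rule. A column with an earlier neighbor in $G$ contributes at most
$\log D+c_2$. The other columns form an independent set, and by (\ref{eq:w3})
each contributes at most $\lambda+\log D+c_2$. Hence
$H(W_{[n]})\leq\alpha\lambda+n(\log D+c_2)$, or equivalently
\[
  H(W_{[n]})-\lambda\;\leq\;(1-1/\alpha)\,H(W_{[n]})+(n/\alpha)(\log D+c_2).
\]
Now apply (\ref{eq:w1}) and (\ref{eq:w2}).

For (2), fix a maximum independent set $J$ and a large integer $M$. Take the
clock table with $L=M$ in which $P_i$ is the largest power of $q_i$ not
exceeding $M$ for $i\in J$, and $P_i=1$ for $i\notin J$. Then
$m=\Theta(M^\alpha)$ and $\delta([n])\geq\kappa([n])=\Theta(M^{\alpha-1})$. The
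columns outside $J$ are constant, and we make them blank, which does not change
$\delta$. A clique contains at most one column of $J$. Its text is therefore
periodic, with at most three runs in the first period, and (P) bounds its cost
by 7.
\end{proof}

By Lemma~\ref{lem:proxy}, if the single columns and the edges of $G$ have
constant LZ77 cost, the worst-case cost of the table is thus $m^{1-1/\alpha}$,
up to a factor $O(\log m)$. For a tour through $n\geq3$ columns,
$\alpha=\lfloor n/2\rfloor$.

\subsection{Greedy Algorithms}

Buchsbaum et al.~\cite{bfg} propose two fast partitioning algorithms. GREEDY
scans the columns and appends the next one to the current class if this is
strictly cheaper than compressing the class and the column separately. GREEDYT
puts columns $i$ and $i+1$ in the same class if they cost strictly less
together than apart. Let $\opt$ be the least total cost of any partition of the
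columns into batches.

\begin{theorem}
\label{thm:greedy}
Let $k=\lceil n/2\rceil$. With LZ77 as the compressor, the partition found by
GREEDY costs $O(\log m)\cdot\opt$, and the partition found by GREEDYT costs
$O(m^{1-1/k}\log^2m)\cdot\opt$. There are tables over a fixed alphabet, with
$m$ arbitrarily large, on which the partition found by GREEDYT costs
$\Omega(m^{1-1/k})$ while the partition into single columns costs $O(1)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:proxy} and monotonicity, $\delta(\{i\})\leq n\cdot\opt$, so
each single column costs $O(\opt\log m)$. GREEDY never does worse than the
partition into single columns, which proves the first claim.

Each class $S$ formed by GREEDYT is covered by at most $k$ sets, each a single
column or an adjacent pair that passed the test. These sets have cost, and
hence substring complexity, at most some $D=O(\opt\log m)$. Therefore
\[
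  d_\ell(S)\leq\min\bigl(m,(\ell D)^k\bigr)\leq m^{1-1/k}\,\ell D
\]
for every $\ell$, and Lemma~\ref{lem:proxy} gives the second claim.

For the last claim, let $G$ be the path $1,2,\ldots,n$, for which $\alpha=k$.
Take the table of Theorem~\ref{thm:graph}(2), and place nine rows above it, the
$j$'th filled with a new symbol $\sigma_j$. Each column costs at least 9 and at
most $O(1)$. For an adjacent pair, the parsing begins with
$\sigma_1$, $\sigma_1\sigma_2$, \ldots, $\sigma_8\sigma_9$, so ten phrases
start in the new rows. By (P), at most seven start below them. The pair thus
costs at most $17<9+9$. GREEDYT forms a single class, which costs at least
$\delta([n])/n=\Omega(m^{1-1/k})$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

For tables of fixed width, LZ77 costs satisfy no homogeneous linear inequality
beyond those of monotone set functions, yet their orders of magnitude have a
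complete description in terms of periodic columns and least common multiples.
The description gives pairwise compression tests a worst-case guarantee,
provided that all the pairs in a class are cheap and not only those along a
tour.

Our results are worst-case statements that ignore factors depending on $n$, so
they do not predict the percentage gains observed with gzip on wide tables. The
constant in Theorem~\ref{thm:pairs} grows like $2^{\Theta(n\log n)}$, and its
true growth rate is open. So is the question whether the factor $\log m$ can be
removed from the LZ77 form of that theorem, as it can for substring complexity.

Finally, our reduction to substring complexity does not apply to LZ78 or to
LZ77 with a bounded window. It would be interesting to determine the profiles
of those compressors.

\end{document}
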